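\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dv}{d_{val}}
\newcommand{\ds}{d_{struct}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\renewcommand{\arraystretch}{1.3}

\title{The approximability of solution robustness in network flow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule\medskip
\begin{small}
\noindent\textbf{Abstract}\smallskip

The \emph{proactive problem} asks for an optimal nominal solution that can be adapted to each of $K$ scenarios with as little change as possible. Ales and Elloumi proved it NP-hard for integer min-cost flows with uncertain arc demands and for integer maximum flows with uncertain capacities, both for the $\ell_1$ distance $\dv$ and for the distance $\ds$ between supports.

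We determine how well these four problems can be approximated. For $\dv$ we give an $n$-approximation, where $n$ is the number of nodes, and we show that the ratio $n^{1-\varepsilon}$ is NP-hard to achieve. For $\ds$ no ratio can be achieved unless $\mathrm P=\mathrm{NP}$. Both lower bounds hold in planar networks with a single scenario, which changes the data of a single arc by one unit.

For $\dv$ we also settle every combination of a number of scenarios and a treewidth bound $\tau\geq2$. When both are fixed, there is a fully polynomial approximation scheme. The exact problem is polynomial for $(K,\tau)=(1,2)$ and NP-hard in all other cases. When $K$ is part of the input, the ratio $n^{1-\varepsilon}$ is already NP-hard for $\tau=2$.

\medskip\noindent\textit{Keywords:} Solution robustness; Network flows; Hardness of approximation; Approximation scheme; Treewidth.
\end{small}
\medskip\hrule

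\section{Introduction}

A routing plan that is operated day after day must sometimes be modified because a link is closed or a demand rises. Every modification has a price of its own, as staff and users have to learn about it and may get it wrong. A planner may therefore want to choose, among the optimal plans, one that is cheap to repair.

Ales and Elloumi~\cite{AE,AE2} formalized this choice as the \emph{proactive problem}. They measure a repair either by the total change of flow, $\dv$, or by the number of arcs that are opened or closed, $\ds$. Their main result is that the proactive versions of the min-cost flow and max-flow problems are NP-hard for both distances. It concerns exact solutions only, and for $\dv$ the reductions use one scenario per clause of a formula. One could thus still hope for good approximations, or for an easy problem when the uncertainty is small or the network is simple.

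We show that small uncertainty does not help. Suppose that the network is planar and that the only possible event is a unit change on one known arc. Then, unless $\mathrm P=\mathrm{NP}$, the problems cannot be approximated within $n^{1-\varepsilon}$ for $\dv$, nor within any ratio for $\ds$. The first exponent is optimal, since we obtain the ratio $n$ on all instances.

A simple network does help for $\dv$. If the number of scenarios and the treewidth are fixed, there is a fully polynomial-time approximation scheme (FPTAS), with arbitrary capacities and scenario weights. Neither hypothesis can be dropped. We also determine exactly when the scheme can be replaced by a polynomial exact algorithm.

Section~\ref{sec:def} defines the problems and discusses earlier work. Section~\ref{sec:gen} treats general and planar networks, and Section~\ref{sec:tw} treats networks of bounded treewidth.

\section{Proactive flows and their solution costs}
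\label{sec:def}

\subsection{The four proactive problems}

We use the model of~\cite{AE}. Digraphs have no loops, and numbers are rational and written in binary. Flows are integral unless they are called fractional, and they may contain cycles. An instance specifies a set $X_0$ of optimal nominal flows and one set $X_i$ for each scenario $i\in\{1,\dots,K\}$.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textsc{Min-cost flow with uncertain demands}\\
We are given a digraph $G=(V,A)$, node supplies $b\in\Z^V$, costs $c\geq0$, capacities $u\in\mathbb N^A$ and demands $\ell^0,\dots,\ell^K\in\mathbb N^A$. The set $X_0$ consists of the cheapest flows $x$ with $\ell^0\leq x\leq u$. For $i\geq1$, the set $X_i$ consists of all flows $y$ with $\ell^i\leq y\leq u$.}}

\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textsc{Max-flow with uncertain capacities}\\
We are given a digraph $G=(V,A)$, a source $s$, a sink $t$ and capacities $u^0,\dots,u^K\in\mathbb N^A$. The set $X_0$ consists of the maximum $s$--$t$ flows for $u^0$. For $i\geq1$, the set $X_i$ consists of all $s$--$t$ flows, of any nonnegative value, that respect $u^i$.}}

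\medskip
We assume that all these sets are nonempty, which can be tested in polynomial time. The two distances are
\[
\dv(x,y)=\sum_{a\in A}|x_a-y_a|,\qquad
\ds(x,y)=\bigl|\{a\in A:\text{exactly one of }x_a,y_a\text{ is positive}\}\bigr|.
\]
Given a distance $d$ and weights $w_i>0$, the \emph{proactive problem} is
\[
\OPT=\min\Bigl\{\sum_{i=1}^K w_i\,d(x,y^i)\ :\ x\in X_0,\ y^1\in X_1,\dots,\ y^K\in X_K\Bigr\}.
\]
Its two versions are denoted by $MCF^p_d$ and $MF^p_d$. A \emph{$\rho$-approximation} is a polynomial algorithm that returns a solution of cost at most $\rho\cdot\OPT$.

The \emph{reactive problem} asks for a flow of $X_i$ closest to a given flow $x$. For $\dv$ it is polynomial~\cite{AE}. Indeed, convex piecewise linear arc costs with a given list of integer breakpoints reduce to a min-cost flow problem~\cite[Section 14.3]{AMO}.

\subsection{A common form for the two flow problems}

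The \emph{network} $\Gamma$ of an instance is $G$ in the min-cost case. In the max-flow case it is $G$ together with a \emph{return arc} $(t,s)\notin A$, which carries the value of the flow, and we put $b=0$. We write $n$ and $m$ for the numbers of nodes and arcs of $\Gamma$.

Planarity and treewidth always refer to the undirected graph underlying $\Gamma$. We consider treewidth bounds $\tau\geq2$, since a network without undirected cycles carries only one flow. Planarity and such bounds are preserved when edges are duplicated or subdivided. Our reductions use parallel arcs for convenience. Subdividing every arc removes them and doubles both distances.

A \emph{$b$-flow} is an integer vector on the arcs of $\Gamma$ whose net outflow at each node $v$ is $b_v$. For each $i\in\{0,\dots,K\}$, one can compute in polynomial time bounded intervals $I^i_a$ with nonnegative integer ends such that
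\[
X_i=\{\text{$b$-flows } f:\ f_a\in I^i_a\text{ for every arc $a$ of }\Gamma\}.
\]
For $X_0$ in the min-cost case, this is complementary slackness. In the max-flow case, the return arc is fixed to the maximum flow value for $i=0$. For $i\geq1$ it receives the interval from $0$ to the sum of all capacities in the input.

Put $\|z\|=\sum_{a\in A}|z_a|$, and let $\nu_i(x)=\sum_a\dist(x_a,I^i_a)$ be the \emph{violation} of scenario $i$ by $x$. For $x\in X_0$ and $y\in X_i$ we have
\begin{equation}\label{eq:basic}
\nu_i(x)\leq\|y-x\|\qquad\text{and}\qquad\|y-x\|_\infty\leq\|y-x\|.
\end{equation}
The return arc causes no exception: it is never violated, and its change is bounded by the total change on the other arcs at $s$.

A \emph{unit cycle} is the $\{0,\pm1\}$ circulation around an undirected cycle of $\Gamma$, possibly of length two. It has at most $n$ nonzero entries. The next lemma is a standard use of flow decomposition.

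\begin{lemma}\label{lem:repair}
Let $X$ be the set of $b$-flows lying in given intervals $I_a$ with integer ends, and suppose that $X\neq\emptyset$. For every $b$-flow $x$ there is $y\in X$ such that $y-x$ is a sum of at most $\sum_a\dist(x_a,I_a)$ unit cycles.
\end{lemma}

\begin{proof}
Take $y\in X$ closest to $x$ in the $\ell_1$ norm. Write $y-x$ as a sum of unit cycles whose signs agree with those of $y-x$. If $C$ is one of them, then $y-C$ is closer to $x$ than $y$ is, so $y_a-C_a\notin I_a$ for some arc $a$ of $C$. Hence $y_a$ is an end of $I_a$ and $x_a$ lies beyond this end, so that $|y_a-x_a|=\dist(x_a,I_a)$. Charge $C$ to $a$. The bound follows because $a$ lies on exactly $|y_a-x_a|$ of the cycles.
\end{proof}

The second lemma carries hardness results from one flow problem to the other.

\begin{lemma}\label{lem:transfer}
An instance of $MF^p_{\dv}$ can be transformed in polynomial time into an instance of $MCF^p_{\dv}$ whose underlying graph is that of $\Gamma$ with each edge subdivided once. The sets $X_i$ of the two instances are in bijection, and $\dv(x,y)$ becomes $2\dv(x,y)+2|\mathrm{value}(x)-\mathrm{value}(y)|$.
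\end{lemma}

\begin{proof}
Let $U$ be an integer such that all the intervals $I^i_a$ lie in $[0,U]$. Replace each arc $a=(v,v')$ of $\Gamma$ by a node $r_a$ of supply $-U$ and two arcs $(v,r_a)$ and $(v',r_a)$ of capacity $U$ and cost $0$. Add $U$ to the supply of $v'$. For index $i$, the two arcs have demands $\min I^i_a$ and $U-\max I^i_a$. The value $f_a$ corresponds to the values $f_a$ and $U-f_a$ on the new arcs.
\end{proof}

All weights in our reductions are equal to $1$. Hardness for some number of scenarios extends to any larger number, because a scenario equal to the nominal data costs nothing.

\subsection{Literature review on the complexity of solution robustness}

Ales and Elloumi~\cite{AE,AE2} prove NP-hardness with an unbounded number of scenarios for $\dv$, and with one scenario that modifies many arcs for $\ds$. We know of no earlier approximation guarantee for these problems.

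The closest lower bound is due to Bampis, Escoffier, Lampis and Paschos~\cite{BELP}. They consider two bipartite perfect matchings, each with its own edge costs, and minimize these costs plus the cost of passing from one matching to the other. They rule out the ratio $n^{1-\varepsilon}$. In Theorem~\ref{th:planar} the same ratio is obtained in planar networks, with two stages that differ on a single arc. Fischer, Hartmann, Lendl and Woeginger~\cite{FHLW} study two matchings that must share a given number of edges. They prove W[1]-hardness, also in planar graphs, and give an exact algorithm for bounded treewidth. Their variables are binary, and Theorem~\ref{th:exact} shows that no such algorithm exists for our flows unless $\mathrm P=\mathrm{NP}$. Like them, we use long paths to make two solutions agree.

B\"using, Koster and Schmitz~\cite{BKS,BKS2} require flows for several supply vectors to coincide on prescribed arcs, and minimize the largest cost. They obtain strong NP-hardness on acyclic digraphs and weak NP-hardness on series-parallel digraphs. Bodlaender et al.~\cite{BMOPV} show that integer two-commodity flow is NP-complete for pathwidth $13$. The proactive problem has neither equality constraints nor shared capacities, so any coupling between its flows has to come from the objective.

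Several of our tools have earlier sources. The chain of variable gadgets in Section~\ref{sec:gen} follows Even, Itai and Shamir~\cite{EIS}. Large numbers are built by repeated doubling in~\cite{Itai,BMOPV}, and our way of doing so with sums and intersections of lines imitates von Staudt's constructions in projective geometry. Lemma~\ref{lem:hex} is akin to known integrality results for multicommodity flows~\cite{TS,MSW}, and its polygons are two-dimensional discrete convex sets in the sense of~\cite{Murota}. The search for an empty scale in Theorem~\ref{th:fptas} is a common device in approximation schemes.

\section{Solution robustness in general and planar networks}
\label{sec:gen}

Table~\ref{tab:gen} lists the results of this section. They are the same for both flow problems.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\hline
 & $\dv$ (Section~\ref{sec:val}) & $\ds$ (Section~\ref{sec:struct})\\\hline
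\textbf{Achievable ratio} & $n$ & none unless $\mathrm P=\mathrm{NP}$\\
\textbf{NP-hard task} & ratio $n^{1-\varepsilon}$ & deciding whether $\OPT=0$\\
\textbf{Capacities in the hard instances} & at most $1$ & at most $2$\\\hline
\end{tabular}
\caption{Approximability of the proactive problems. The hard instances are planar and have one scenario, which changes one arc by one unit.}
\label{tab:gen}
\end{table}

\subsection{Approximability of robust flows with distance $\dv$}
\label{sec:val}

\begin{theorem}\label{th:planar}
For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $MCF^p_{\dv}$ or $MF^p_{\dv}$ within $n^{1-\varepsilon}$. This holds in planar networks with unit capacities and a single scenario, in which one demand rises from $0$ to $1$, respectively one capacity falls from $1$ to $0$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Planar Monotone 3-SAT}, which is NP-complete~\cite{dBK}. An instance $I_{SAT}$ has $N$ variables and $M\geq1$ clauses. Each clause has at most three literals, which are all positive or all negative. The instance comes with a plane drawing of its incidence graph in which the variables are disjoint boxes along a horizontal line. The positive clauses and their edges lie above the line, and the negative ones lie below it.

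\step{Construction of $I_{MF}$ and $I_{MCF}$}

Number the variables from left to right. An \emph{occurrence} is a pair formed by a clause and one of its literals. In each clause, \emph{mark} one occurrence arbitrarily. The nodes are $s$, $t$, the junctions $j_0,\dots,j_N$, a node $v_C$ for each clause $C$, and two nodes $p_o,q_o$ for each occurrence $o$.

The \emph{light} arcs are the following:
\begin{itemize}
\item the arcs $(s,j_0)$ and $(j_N,t)$;
\item for each of the two literals of variable $h$, the arcs of a \emph{track}
\[j_{h-1},\ p_{o_1},\ q_{o_1},\ \dots,\ p_{o_r},\ q_{o_r},\ j_h,\]
where $o_1,\dots,o_r$ ($r\geq0$) are the occurrences of the literal from left to right. They point forward along this sequence, except that a marked occurrence $o$ has the \emph{backward} arc $(q_o,p_o)$.
\end{itemize}
The \emph{heavy} arcs are the following:
\begin{itemize}
\item for an occurrence $o$ of variable $h$ in clause $C$, the arcs $(j_h,q_o)$ and $(p_o,v_C)$ if $o$ is marked, and the arcs $(v_C,p_o)$ and $(q_o,j_h)$ otherwise;
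\item the \emph{spine}, made of $M+1$ copies of $(j_{h-1},j_h)$ and $M+1$ copies of $(j_h,j_{h-1})$ for each $h$.
\end{itemize}
All capacities are $1$. To draw this digraph, run the two tracks of variable $h$ along the top and the bottom of its box, with the spine between them. The arcs joining the nodes $q_o$ to $j_h$ form two fans inside the box. The arcs at the clause nodes follow the given drawing, and $(t,s)$ goes around everything. Thus the network is planar.

In $I_{MF}$, the scenario sets the capacity of $(s,j_0)$ to $0$. In $I_{MCF}$, the arc $(t,s)$ belongs to the digraph and has capacity $1$ and cost $1$. All other costs, all supplies and all nominal demands are $0$, and the scenario raises the demand of $(t,s)$ to $1$. In both instances a solution is exactly a pair $(f,f')$ of $s$--$t$ flows of values $0$ and $1$ that respect the unit capacities. Such pairs exist thanks to the spine.

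\step{Solving $I_{SAT}$ from a pair that agrees on the heavy arcs}

Suppose that $f'-f$ vanishes on the heavy arcs. By conservation, the net amount that $f'-f$ sends forward is constant along each track. It lies in $\{-1,0,1\}$, and the amounts on the two tracks of a variable add up to $1$. So exactly one track of each variable has amount $1$. Call it \emph{clear}. On a clear track, $f$ equals $0$ on the forward arcs and $1$ on the backward arcs.

Make false exactly the literals whose tracks are clear. Suppose that a clause $C$ is not satisfied, and let $o$ be its marked occurrence. Then $f$ brings one unit to $p_o$, whose only outgoing arc leads to $v_C$. From $v_C$ this unit goes to $p_{o'}$ for an unmarked occurrence $o'$ of $C$. The only arc leaving $p_{o'}$ is a forward arc of a clear track, on which $f=0$. This contradiction shows that the formula is satisfied.

\step{Building such a pair from a solution of $I_{SAT}$}

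Given a satisfying assignment, call the tracks of the false literals clear. For each clause $C$ whose marked occurrence $o$ is false, choose a true occurrence $o'$ of $C$. Let $h$ and $h'$ be their variables. Send one unit along
\[j_h,\ q_o,\ p_o,\ v_C,\ p_{o'},\ q_{o'},\ j_{h'}\]
and back to $j_h$ along the spine, each clause using its own copies of the spine arcs. The sum $f$ of these circulations respects the capacities. On every clear track it equals $0$ on the forward arcs and $1$ on the backward arcs. Augmenting $f$ by one unit from $s$ to $t$ along the clear tracks gives a flow $f'$ that agrees with $f$ on the heavy arcs.

\step{The gap}

Let $n_0$ be the number of nodes plus the number of arcs of the network. Replace every heavy arc by a directed path of $L$ arcs. Then
\begin{equation}\label{eq:gap}
n\leq n_0L,\qquad \OPT\leq n_0\ \text{ for a yes-instance},\qquad \OPT\geq L\ \text{ for a no-instance}.
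\end{equation}
For $L=n_0^{\lceil2/\varepsilon\rceil}$ the reduction is polynomial, and $n^{1-\varepsilon}n_0<n_0^2L^{1-\varepsilon}\leq L$. An $n^{1-\varepsilon}$-approximation would therefore separate the two cases.
\end{proof}

The exponent in Theorem~\ref{th:planar} cannot be improved.

\begin{theorem}\label{th:n}
$MCF^p_{\dv}$ and $MF^p_{\dv}$ have an $n$-approximation, for any network, any number of scenarios and any weights.
\end{theorem}

\begin{proof}
Compute $\hat x\in X_0$ minimizing $\sum_iw_i\nu_i(x)$. This is a convex cost flow problem with at most $2K$ breakpoints per arc. Then solve the reactive problem for $\hat x$ in each scenario. By Lemma~\ref{lem:repair}, scenario $i$ costs at most $n\,\nu_i(\hat x)$. If $x^*$ is the nominal flow of an optimal solution, then \eqref{eq:basic} bounds the total cost by
\[n\sum_iw_i\nu_i(\hat x)\leq n\sum_iw_i\nu_i(x^*)\leq n\cdot\OPT.\qedhere\]
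\end{proof}

\subsection{Approximability of robust flows with distance $\ds$}
\label{sec:struct}

With unit capacities the two distances coincide, so Theorem~\ref{th:n} applies to $\ds$. Capacity $2$ is enough to destroy every guarantee.

\begin{theorem}\label{th:struct}
For $MCF^p_{\ds}$ and $MF^p_{\ds}$ it is NP-hard to decide whether $\OPT=0$. Hence neither problem has a $\rho$-approximation, for any function $\rho$ of the instance, unless $\mathrm P=\mathrm{NP}$. This holds in planar networks with capacities at most $2$ and a single scenario, in which one demand rises from $1$ to $2$, respectively one capacity falls from $2$ to $1$.
\end{theorem}

\begin{proof}
We modify the network of Theorem~\ref{th:planar}, taken before its heavy arcs are subdivided.

\step{Construction of $I_{MF}$ and $I_{MCF}$}

Give capacity $2$ to the light arcs. For each marked occurrence $o$, add two heavy arcs $(p_o,q_o)$ of capacity $1$. The network stays planar. In $I_{MF}$ the maximum flow value is $2$, and the scenario lowers the capacity of $(s,j_0)$ to $1$. In $I_{MCF}$ the arc $(t,s)$ has capacity $2$, cost $1$, nominal demand $1$ and scenario demand $2$. A solution is now a pair $(f,f')$ in which $f'$ has value $2$ and $f$ has value at most $1$ (exactly $1$ in $I_{MCF}$).

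\step{Solving $I_{SAT}$ from a solution of cost $0$}

Suppose that $f$ and $f'$ have the same support. Then $f$ has value $1$ and the two flows agree on the heavy arcs. Wherever they differ, their values are $1$ and $2$. As before, each variable has exactly one clear track, along which $f'-f$ sends one unit. On this track $f$ equals $1$ on the forward arcs and $2$ on the backward arcs. Make false the literals of the clear tracks.

Suppose that a clause $C$ with marked occurrence $o$ is not satisfied. Then $f$ brings three units to $p_o$, which has three outgoing arcs, all of capacity $1$. So one unit goes to $v_C$, and from there to some unmarked $p_{o'}$ on a clear track. This node receives two units and sends out only one, a contradiction.

\step{Building a solution of cost $0$ from a solution of $I_{SAT}$}

Let $(f,f')$ be the pair built in the proof of Theorem~\ref{th:planar}. It leaves one copy of each spine arc unused. Let $g$ equal $1$ on all light arcs, on all new heavy arcs, and on an unused spine path from $j_N$ to $j_0$. Then $g$ is an $s$--$t$ flow of value $1$. The flows $f+g$ and $f'+g$ respect the capacities and have values $1$ and $2$. They agree on the heavy arcs and are positive on all other arcs, so they have the same support.
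\end{proof}

\section{Solution robustness in networks of bounded treewidth}
\label{sec:tw}

Table~\ref{tab:tw} gives the classification for $\dv$. Section~\ref{sec:twstruct} shows that its positive entries do not extend to $\ds$ in general.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\hline
\textbf{Network} & $K=1$ & fixed $K\geq2$ & $K$ in the input\\\hline
Treewidth at most $2$ & Polynomial & NP-hard, FPTAS & Threshold $n$\\
Fixed treewidth bound $\tau\geq3$ & NP-hard, FPTAS & NP-hard, FPTAS & Threshold $n$\\
Planar or arbitrary & Threshold $n$ & Threshold $n$ & Threshold $n$\\\hline
\end{tabular}
\caption{Complexity of $MCF^p_{\dv}$ and $MF^p_{\dv}$. ``Threshold $n$'' means that the ratio $n$ is achievable and that the ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1)$.}
\label{tab:tw}
\end{table}

\subsection{Approximability with distance $\dv$}

We begin with a routine dynamic program, which is efficient only when the flows are small.

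\begin{lemma}\label{lem:dp}
Fix $k$ and $\tau$. Suppose that we are given a network of treewidth at most $\tau$, an integer $R$, and a cost function $\{-R,\dots,R\}^k\to\mathbb Q\cup\{+\infty\}$ for each arc. A $k$-tuple of circulations with entries in $\{-R,\dots,R\}$ and minimum total cost can be found in time polynomial in $R$ and in the input size.
\end{lemma}

\begin{proof}
Compute a rooted binary tree decomposition of width at most $\tau$ with an empty root bag~\cite{Bod}. Assign every arc to one bag containing both its ends. Consider a bag and a vector $\beta_v\in\{-mR,\dots,mR\}^k$ for each of its nodes $v$. We store the least cost of values on the arcs assigned to this bag or to its descendants such that the net outflow is $\beta_v$ at each node $v$ of the bag and $0$ elsewhere.

A table has at most $(2mR+1)^{k(\tau+1)}$ entries. To compute it, keep the entries of each child that vanish on the nodes outside the current bag, since no other arc meets these nodes. Add these entries in pairs, then insert the arcs of the bag one at a time. The root gives the optimum.
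\end{proof}

Neither the flows nor the repairs are small in general, and the weights may differ by exponential factors. We therefore separate the scenarios whose repair is small, which are treated exactly, from those whose repair is so much larger that rounding errors do not matter.

\begin{theorem}\label{th:fptas}
For fixed $K$ and $\tau$, the problems $MCF^p_{\dv}$ and $MF^p_{\dv}$ with $K$ scenarios and treewidth at most $\tau$ have an FPTAS.
\end{theorem}

\begin{proof}
Let $0<\varepsilon\leq1$ and $Q=\lceil(nK(m+1)+2m)/\varepsilon\rceil$. For a set $J$ of scenarios and a family $z=(z^i)_{i\in J}$ of integer circulations, put
\[X(z)=\{x\in X_0:\ x+z^i\in X_i\text{ for all }i\in J\}.\]
This is the set of $b$-flows lying in the intervals $I^0_a\cap\bigcap_{i\in J}(I^i_a-z^i_a)$.

\step{The algorithm}

For every $J\subseteq\{1,\dots,K\}$ and every $T\in\{1,Q,\dots,Q^K\}$, put $R=K(m+1)T$ and proceed as follows.
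\begin{enumerate}
\item Compute $\hat x\in X_0$ minimizing $\sum_{i\in J}\nu_i(x)$.
\item Minimize $\sum_{i\in J}w_i\|z^i\|$ over the pairs $(x,z)$ with $x\in X(z)$, $\|x-\hat x\|_\infty\leq R$ and $\|z^i\|_\infty\leq T$ for all $i\in J$. This is done by Lemma~\ref{lem:dp}, applied to the circulations $x-\hat x$ and $z^i$. If there is no such pair, discard $(J,T)$. Otherwise keep only the optimal family $\tilde z$.
\item By linear programming, minimize $\sum_{i\notin J}w_i\|y^i-x\|$ over the fractional flows $x$ and $y^i$ that lie in the intervals of $X(\tilde z)$ and $X_i$ respectively.
\item Round each of these flows separately to a $b$-flow, moving every entry to its floor or its ceiling. This is possible by the integrality of flow polytopes, and it respects the intervals. For $i\in J$, put $y^i=x+\tilde z^i$.
\end{enumerate}
Every pair $(J,T)$ that is not discarded yields a feasible solution, and we return the best one. As $R\leq K(m+1)Q^K$, the running time is polynomial in the input size and in $1/\varepsilon$.

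\step{Analysis}

Fix an optimal solution with nominal flow $x^*$ and scenario flows $x^*+z^{*i}$. One of the $K+1$ intervals $(Q^j,Q^{j+1}]$, $0\leq j\leq K$, contains none of the $K$ numbers $\|z^{*i}\|$. Consider the iteration with $T=Q^j$ and $J=\{i:\|z^{*i}\|\leq T\}$. Then $\|z^{*i}\|>QT$ for $i\notin J$. By \eqref{eq:basic}, we have $\|z^{*i}\|_\infty\leq T$ for $i\in J$, and
\[\sum_{i\in J}\nu_i(\hat x)\leq\sum_{i\in J}\nu_i(x^*)\leq KT.\]

We use the following fact twice.
\begin{quote}
Let $x\in\{\hat x,x^*\}$. If $X(z)\neq\emptyset$ and $\|z^i\|_\infty\leq T$ for all $i\in J$, then some flow of $X(z)$ differs from $x$ by a sum of at most $R$ unit cycles.
\end{quote}
Indeed, the distance from a point to a nonempty intersection of intervals is the largest of its distances to these intervals. Since $x\in X_0$, the sum over all arcs of the distances from $x$ to the intervals of $X(z)$ is at most $\sum_{i\in J}(\nu_i(x)+mT)\leq R$. Lemma~\ref{lem:repair} gives the fact.

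First take $x=\hat x$ and $z=(z^{*i})_{i\in J}$, for which $x^*\in X(z)$. The fact shows that this family belongs to a feasible pair in Step~2. Hence
\begin{equation}\label{eq:small}
\sum_{i\in J}w_i\|\tilde z^i\|\leq\sum_{i\in J}w_i\|z^{*i}\|.
\end{equation}

Next take $x=x^*$ and $z=\tilde z$. We obtain $x'\in X(\tilde z)$ with $\|x'-x^*\|\leq nR$. Together with the flows $x^*+z^{*i}$, it is feasible in Step~3. The value of the linear program is thus at most $\sum_{i\notin J}w_i(\|z^{*i}\|+nR)$. Step~4 increases each distance by at most $2m$, and for $i\notin J$ we have
\[nR+2m\leq\varepsilon QT<\varepsilon\|z^{*i}\|.\]
So the scenarios outside $J$ cost at most $(1+\varepsilon)\sum_{i\notin J}w_i\|z^{*i}\|$. Adding \eqref{eq:small} gives a total of at most $(1+\varepsilon)\OPT$.
\end{proof}

On minor-closed classes there is consequently no intermediate behaviour.

\begin{corollary}
Fix $K\geq1$, and restrict the networks to a minor-closed class of graphs. If the class omits some planar graph, then $MCF^p_{\dv}$ and $MF^p_{\dv}$ have an FPTAS. Otherwise they are NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.
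\end{corollary}

\begin{proof}
The graphs that exclude a fixed planar minor have bounded treewidth~\cite{RS}, so Theorem~\ref{th:fptas} covers the first case. Theorem~\ref{th:planar} covers the second.
\end{proof}

The bound on $K$ is also necessary.

\begin{theorem}\label{th:many}
If $K$ is part of the input, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate $MCF^p_{\dv}$ or $MF^p_{\dv}$ within $n^{1-\varepsilon}$, even for treewidth $2$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Independent Set}~\cite{GJ}. An instance $I_{IS}$ consists of a graph with $N$ vertices and $M\geq1$ edges, and an integer $k\leq N$.

\step{Construction of $I_{MF}$}

Take nodes $s,p,q,t$ and arcs $(s,p)$ and $(q,t)$ of capacity $k$. For each vertex $v$, add a node $r_v$, arcs $(p,r_v)$ and $(q,r_v)$, and a directed path $P_v$ of $L$ arcs from $r_v$ to $q$, all of capacity $1$. The network is series-parallel between $p$ and $q$, so its treewidth is $2$. The maximum flow value is $k$.

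There is one scenario for each edge $vv'$. It lowers the capacity of $(s,p)$ to $1$. It also lowers to $0$ the capacities of $(q,r_v)$, of $(q,r_{v'})$, and of $(p,r_{v''})$ for all $v''\notin\{v,v'\}$.

\step{Solving $I_{IS}$ from a solution of $I_{MF}$}

Suppose that $S$ is an independent set of size $k$. Let $x$ send one unit from $s$ to $t$ through $P_v$ for each $v\in S$. In the scenario of $vv'$, move the unit of each $v''\in S\setminus\{v,v'\}$ from the arcs $(s,p)$, $(p,r_{v''})$, $(q,t)$ to the arc $(q,r_{v''})$. At most one unit remains on $(s,p)$, so this flow is feasible. Hence $\OPT\leq4kM$.

Suppose now that there is no such set. A maximum flow uses at least $k$ of the paths $P_v$, so it uses $P_v$ and $P_{v'}$ for some edge $vv'$. In the scenario of this edge, the two paths carry at most one unit in total. Hence $\OPT\geq L$.

After Lemma~\ref{lem:transfer}, the two bounds become $10kM$ and $2L$. Both instances have at most $11NL$ nodes. Thus \eqref{eq:gap} holds with $n_0=11NM$, and we conclude as in Theorem~\ref{th:planar}.
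\end{proof}

\subsection{Complexity of the exact problem with distance $\dv$}

We first treat the polynomial case. A \emph{hexagon} is a nonempty bounded set of points $(p,q)\in\mathbb R^2$ defined by integer bounds on $p$, $q$ and $p-q$. It may have fewer than six sides, or be a segment or a point.

Any two of these three linear forms have determinant $\pm1$. So the hexagons are exactly the convex polygons, possibly degenerate, with integer vertices and with sides parallel to $(1,0)$, $(0,1)$ or $(1,1)$. The two descriptions show that hexagons are closed under negation, integer translation, nonempty intersection, Minkowski sum and taking nonempty faces.

\begin{lemma}\label{lem:hex}
Consider a network of treewidth at most $2$ with a hexagon $H_a$ for each arc and a vector $\beta_v\in\Z^2$ for each node. If there are vectors $f_a\in H_a$ whose net outflow at each node $v$ is $\beta_v$, then there are integer vectors with this property.
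\end{lemma}

\begin{proof}
We use induction on the number of arcs and ignore isolated nodes. An arc may be reversed if its hexagon is negated.

If two arcs are parallel, with hexagons $H$ and $H'$, merge them into one arc with hexagon $H+H'$. Let $r$ be its integer value given by induction. The set $H\cap(r-H')$ is a hexagon, so it has an integer point, and this splits $r$ between the two arcs.

Otherwise the underlying graph is simple and has a node $v$ of degree $1$ or $2$. If the degree is $1$, the arc at $v$ has the integer value $\pm\beta_v$. Delete it and update $\beta$ at its other end. If the degree is $2$, orient the arcs as $(v',v)$ and $(v,v'')$, so that $f_{vv''}=f_{v'v}+\beta_v$. Replace them by an arc $(v',v'')$ with hexagon $H_{v'v}\cap(H_{vv''}-\beta_v)$, and add $\beta_v$ to $\beta_{v''}$. In both cases the new network is a minor of the old one, it has a fractional solution, and its integer solutions extend to the old network.
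\end{proof}

\begin{theorem}\label{th:poly}
With one scenario and treewidth at most $2$, the problems $MCF^p_{\dv}$ and $MF^p_{\dv}$ are polynomial.
\end{theorem}

\begin{proof}
Compute an optimal fractional solution $(\bar x,\bar y)$ by linear programming. Let $H_a$ be the part of $I^0_a\times I^1_a$ where $p\geq q$ if $\bar x_a\geq\bar y_a$, and where $p\leq q$ otherwise. Let $P$ be the polytope of pairs of fractional flows with $(x_a,y_a)\in H_a$ for all $a$. It contains $(\bar x,\bar y)$, and the objective is linear on it.

A vertex of $P$ is the only solution of a system of the same form in which each $H_a$ is replaced by one of its faces. By Lemma~\ref{lem:hex}, this vertex is integral. An optimal vertex of $P$ therefore solves the problem.
\end{proof}

One more scenario, or one more unit of treewidth, makes the problems hard.

\begin{theorem}\label{th:exact}
$MCF^p_{\dv}$ and $MF^p_{\dv}$ are NP-hard in each of the following cases:
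\begin{enumerate}
\item[(a)] one scenario and a planar network of treewidth at most $3$;
\item[(b)] two scenarios and a network of treewidth at most $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from \textsc{Subset Sum}~\cite{GJ}. An instance $I_{SS}$ asks whether some of the positive integers $\sigma_1,\dots,\sigma_N$ add up to $B$. Let $K=1$ in case~(a) and $K=2$ in case~(b). We first encode $I_{SS}$ in a digraph whose arcs carry vectors, and then enforce the constraints of this digraph through the solution cost.

\step{Vector networks}

Let $e_0,\dots,e_K$ be the unit vectors of $\Z^{K+1}$, let $\one$ be their sum, and write $\lin r=\Z r$. A \emph{vector network} is an acyclic digraph with two terminals $\alpha,\omega$ in which every arc lies on an $\alpha$--$\omega$ path. Each arc $a$ has a set
\[Z_a=(D^0_a\times\dots\times D^K_a)+D_a\one,\]
where $D^i_a$ and $D_a$ are nonempty intervals of $\Z$, possibly unbounded. A \emph{routing} picks a vector of $Z_a$ on each arc $a$, with conservation at every node other than the terminals. Its \emph{value} is its net outflow at $\alpha$. The network \emph{realizes} the set of values of its routings.

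A single arc can realize $\lin{e_i}$, $\lin\one$, $\{0,\one\}$ or any singleton. Series composition realizes the intersection of two sets, and parallel composition realizes their sum.

When $K=2$, we identify $(p,q)$ with $(p,q,0)$. We claim that $\{(0,0),(1,1)\}$ can be realized, and that a network realizing a set $S\subseteq\Z^2$ can be extended by a bounded number of arcs so as to realize the image of $S$ under either of the maps
\begin{equation}\label{eq:maps}
(p,q)\mapsto(p,p+q),\qquad(p,q)\mapsto(p,2q).
\end{equation}

\emph{Case (a).} The set $\{0,\one\}$ is a single arc. A \emph{bridge} has nodes $\alpha,v,v',\omega$. We place the network of $S$ from $v$ to $v'$, and networks realizing sets $S_1,S_2,S_3,S_4$ in the positions $(\alpha,v)$, $(v,\omega)$, $(\alpha,v')$, $(v',\omega)$. If these five networks carry $(p,q)$ and $r_1,\dots,r_4$, conservation reads
\[r_1=(p,q)+r_2,\qquad r_4=(p,q)+r_3,\]
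and the value is $r_1+r_3$. For the following choices, these equations have exactly one solution for each $(p,q)\in\Z^2$:
\begin{center}
\begin{tabular}{ccccccc}\hline
$S_1$&$S_2$&$S_3$&$S_4$&$r_1$&$r_3$&Value\\\hline
$\lin{(1,j)}$&$\lin{(0,1)}$&$\lin{(0,1)}$&$\lin{(1,0)}$&$(p,jp)$&$(0,-q)$&$(p,jp-q)$\\
$\lin{(1,1)}$&$\lin{(0,1)}$&$\lin{(1,0)}$&$\lin{(k,1)}$&$(p,p)$&$(kq-p,0)$&$(kq,p)$\\\hline
\end{tabular}
\end{center}
For $j\in\{0,1\}$ and $k=1$, the sets $S_1,\dots,S_4$ are single arcs. The first row, used with $j=0$ and then with $j=1$, gives the first map of \eqref{eq:maps}. The second row with $k=1$ exchanges the coordinates. Applying these two maps to $\lin{(1,1)}$ realizes $\lin{(2,1)}$ by a network of bounded size. We can then use the second row with $k=2$, and one more exchange gives the second map of \eqref{eq:maps}.

\emph{Case (b).} We use only sums and intersections. In coordinates $(p,q,r)$, the sets
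\[\Pi=\lin{e_0}+\lin{e_1},\qquad\Pi_0=\lin\one+\lin{e_1},\qquad\Pi_1=\lin\one+\lin{e_0}\]
are the integer planes $r=0$, $r=p$ and $r=q$. We obtain in turn
\begin{align*}
\{0,(1,1,0)\}&=(\{0,\one\}+\lin{e_2})\cap\Pi,\\
\lin{(1,1,0)}&=(\lin\one+\lin{e_2})\cap\Pi,\\
\lin{(1,0,1)}&=\Pi_0\cap(\lin{e_0}+\lin{e_2}),\\
\lin{(0,1,-1)}&=(\lin{(1,1,0)}+\lin{(1,0,1)})\cap(\lin{e_1}+\lin{e_2}).
\end{align*}
For $S\subseteq\Pi$ and $j\in\{0,1\}$, consider
\[\Bigl(\bigl((S+\lin{e_2})\cap\Pi_j\bigr)+\lin{(0,1,-1)}\Bigr)\cap\Pi.\]
The first two operations copy $p$ (if $j=0$) or $q$ (if $j=1$) into the third coordinate. The last two move this copy onto the second coordinate. This gives both maps of \eqref{eq:maps} and proves the claim.

\medskip
Following the binary expansion of $\sigma_j$, we realize $\{(0,0),(1,\sigma_j)\}$ with $O(1+\log\sigma_j)$ arcs. Compose these $N$ networks in parallel with $\lin{e_0}$ and $\{-Be_1\}$, and compose the result in series with $\{0\}$. We get a vector network $H$ that has a routing if and only if $I_{SS}$ is a yes-instance. Every routing of $H$ has value $0$.

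Add an edge between the terminals of $H$. In case~(b) the resulting graph is series-parallel, so it has treewidth at most $2$. In case~(a), a bridge with this extra edge is a copy of $K_4$. Substituting a network for an arc amounts to gluing two graphs along an edge and deleting that edge. This preserves planarity and treewidth at most $3$, so the graph has both properties.

The routings of $H$ are described by a linear system in integer variables, one for each interval. A solvable system has an integer solution of polynomial bit length~\cite{Pap}. We may therefore truncate all intervals to bounds of polynomial bit length. After translating them, we may assume that
\[D_a=[0,h_a],\qquad D^i_a=[\ell^i_a,u^i_a]\subseteq[-W,W],\]
where the integer $W$ has polynomial bit length.

\step{Construction of $I_{MF}$}

For each arc of $H$, send $W$ units along an $\alpha$--$\omega$ path containing it. The sum is an ordinary flow $g$ with $g_a\geq W$ on every arc. Let $\gamma$ be its value. Let $\pi$ be twice a topological numbering of $H$. Put $\Delta_a=\pi(v')-\pi(v)\geq2$ for $a=(v,v')$, and $\Delta=\pi(\omega)-\pi(\alpha)$.

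Replace every arc $a$ by the $2K+3$ internally disjoint paths of Table~\ref{tab:paths}. Add a path $R$ of $\Delta+1$ arcs from $\alpha$ to $\omega$, whose capacity is always $2\gamma$. Finally, add arcs $(s,\alpha)$ and $(\omega,t)$, with nominal capacity $2\gamma$ and with capacity $0$ in every scenario.

\begin{table}[ht]
\centering
\begin{tabular}{lcccl}\hline
\textbf{Path}&\textbf{Direction}&\textbf{Number of arcs}&\textbf{Capacity}&\textbf{Available in}\\\hline
$P^0_a$&$v\to v'$&$\Delta_a-1$&$g_a+\ell^0_a$&the nominal case\\
$Q^0_a$&$v\to v'$&$\Delta_a$&$u^0_a-\ell^0_a$&the nominal case\\
$P^i_a$ ($i\geq1$)&$v'\to v$&$\Delta_a-1$&$g_a-u^i_a$&scenario $i$\\
$Q^i_a$ ($i\geq1$)&$v'\to v$&$\Delta_a$&$u^i_a-\ell^i_a$&scenario $i$\\
$R_a$&$v\to v'$&$\Delta_a+1$&$h_a$&all cases\\\hline
\end{tabular}
\caption{The paths replacing $a=(v,v')$. A path has capacity $0$ where it is not available.}
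\label{tab:paths}
\end{table}

The instance has polynomial size. Its network comes from $H$ and the edge $\alpha\omega$ by duplicating and subdividing edges, so it has the required structure. Thanks to $R$, the maximum nominal flow value is $2\gamma$. Every scenario flow has value $0$.

\step{Solving $I_{SS}$ from a solution of $I_{MF}$}

Consider a solution $(x,y^1,\dots,y^K)$ and a scenario $i$. For each path $F$ introduced above, let $\Delta_F>0$ be the difference of $\pi$ between its ends. Let $z_F$ be the net amount that $x-y^i$ sends along $F$ in the direction of increasing $\pi$. Since $x-y^i$ sends $2\gamma$ units from $\alpha$ to $\omega$, conservation gives
\[\sum_F\Delta_Fz_F=2\gamma\Delta.\]
We have $z_F=x(F)\geq0$ on $P^0_a$ and $Q^0_a$, and $z_F=y^i(F)\geq0$ on $P^i_a$ and $Q^i_a$. On the paths reserved for another scenario, $z_F=0$. Let $\mathcal R$ be the set formed by $R$ and the paths $R_a$. Counting the arcs of each path, we obtain
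\[
\dv(x,y^i)=4\gamma+2\gamma\Delta-\sum_a\bigl(x(P^0_a)+y^i(P^i_a)\bigr)+\sum_{F\in\mathcal R}\bigl((\Delta_F+1)|z_F|-\Delta_Fz_F\bigr).
\]
Each term of the last sum is at least $|z_F|$. Therefore
\[\dv(x,y^i)\geq\Theta_i:=4\gamma+2\gamma\Delta-\sum_a(2g_a+\ell^0_a-u^i_a).\]
Equality holds for all $i$ if and only if $x$ saturates every $P^0_a$, each $y^i$ saturates every $P^i_a$, and all $K+1$ flows agree on the paths of $\mathcal R$.

Under these conditions, consider the vector of the net amounts that $x,y^1,\dots,y^K$ send from $v$ to $v'$ through the paths replacing $a=(v,v')$. By Table~\ref{tab:paths}, the vectors allowed by the capacities are exactly those of
\[Z_a+g_a\,(1,-1,\dots,-1).\]
Since $g$ is a flow, a solution of cost $\sum_i\Theta_i$ yields a routing of $H$ when $g_a(1,-1,\dots,-1)$ is subtracted on each arc. Conversely, a routing of $H$ has value $0$, so it yields flows of values $\gamma,-\gamma,\dots,-\gamma$ from $\alpha$ to $\omega$ that satisfy the conditions. Adding $\gamma$ units on $R$ to each of them gives the values $2\gamma,0,\dots,0$, and hence a solution of cost $\sum_i\Theta_i$.

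Thus $\OPT=\sum_i\Theta_i$ if and only if $I_{SS}$ is a yes-instance. The flow values are the same in all solutions, so Lemma~\ref{lem:transfer} gives the result for $MCF^p_{\dv}$.
\end{proof}

\subsection{Approximability with distance $\ds$}
\label{sec:twstruct}

Theorem~\ref{th:fptas} has no analogue for $\ds$. The proof adapts the partition networks of~\cite{AE}.

\begin{theorem}
With one scenario, it is NP-hard to decide whether $\OPT=0$ for $MCF^p_{\ds}$ with treewidth at most $2$, and for $MF^p_{\ds}$ with treewidth at most $3$.
\end{theorem}

\begin{proof}
Take an instance $I_{SS}$ of \textsc{Subset Sum} with $0<B<\sum_j\sigma_j$.

\step{Construction of $I_{MCF}$ and $I_{MF}$}

Both instances contain nodes $p,q,v_1,\dots,v_N$ and arcs $(v_j,p)$ and $(v_j,q)$ of capacity $\sigma_j$.

For $I_{MCF}$, add arcs $(p,v_j)$ of capacity $\sigma_j$, cost $1$, nominal demand $1$ and scenario demand $\sigma_j$. Add an arc $(q,p)$ of capacity $B$ and scenario demand $B$. All other costs and demands, and all supplies, are $0$. Deleting $p$ leaves a star, so the treewidth is at most $2$.

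For $I_{MF}$, add arcs $(s,v_j)$ of capacity $\sigma_j$, an arc $(q,t)$ of capacity $B$, and an arc $(p,t)$ of capacity $\sum_j\sigma_j-B$. The scenario sets the capacity of every $(s,v_j)$ to $1$. The network is $K_{3,N+1}$, whose treewidth is at most $3$.

\step{Solving $I_{SS}$ from a solution of cost $0$}

In either instance, one of the two flows of a solution brings exactly $\sigma_j$ units to each $v_j$ and exactly $B$ units to $q$. The other brings at most one unit to each $v_j$. If they have the same support, each $v_j$ uses a single outgoing arc, and the numbers $\sigma_j$ sent to $q$ add up to $B$.

Conversely, take a subset with sum $B$. Route the flow of $v_j$ to $q$ if $j$ is in the subset and to $p$ otherwise, with $\sigma_j$ units in one flow and one unit in the other. These two flows form a solution and have the same support.
\end{proof}

\section*{Conclusion}

For each of the four proactive flow problems, NP-hardness can be replaced by a description of the achievable ratios. The best exponent of $n$ is $1$ for $\dv$, no ratio is possible for $\ds$, and a unit change on one arc of a planar network already gives these lower bounds. For $\dv$, Table~\ref{tab:tw} shows how the number of scenarios and the treewidth separate the polynomial, approximable and inapproximable cases.

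We have not determined the best ratio for the reactive problems with distance $\ds$, nor the status of $MF^p_{\ds}$ for treewidth $2$. The exponent of the running time in Theorem~\ref{th:fptas} grows with $K$ and $\tau$, and it would be useful to know how much of this growth is necessary.

\end{document}
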